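# Conditioning on a Generated Regressor without an Index Restriction: Critical Points and the Limits of Root-n Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many semiparametric parameters condition on a regression function $g(X)=E[D|X]$ that must itself be estimated. This paper determines when a basic parameter of this kind, a smoothly trimmed expected conditional covariance given the scalar $g(X)$, is root-n estimable without an index restriction. The data are bounded, and the density of $X\in\mathbb R^p$ and the outcome regressions are smooth. The function $g$ ranges over a small $s$-Hölder neighborhood, $s>2$, of a smooth function with at most one critical point, which is nondegenerate. Under conditions that exclude accidental cancellations, and apart from the boundary value of $s$, root-n estimation is possible if and only if $s>\max\{9/4,\,3/2+p/8,\,p/4\}$ and either $p\ge4$ or there is no critical point. With a critical point and $s>9$, the minimax rate is $n^{-s/(2s+p)}$ for $p\le2$, up to a logarithmic factor at a saddle, and $\sqrt{\log n/n}$ for $p=3$. In low dimensions, a single peak or saddle of the first step can therefore rule out root-n inference, however smooth the model is.

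Keywords: Generated regressors; Index restriction; Irregular parameters; Minimax rates; Morse functions; Higher-order bias correction.

JEL classification: C13; C14; C21

## 1 Introduction

This paper gives necessary and sufficient conditions for root-n estimation of a parameter that conditions on a nonparametrically generated regressor. We observe $n$ independent and identically distributed (iid) copies of $(Y_1,Y_2,D,X^\top)$, where $X$ has $p$ continuous components. Let $g(x):=E[D|X=x]$, and let $\tau$ and $\omega$ be known smooth trimming functions. The parameter is

$$\Psi:=E\big[\tau(X)\,\omega(g(X))\,\{Y_1-m_1(g(X))\}\{Y_2-m_2(g(X))\}\big],\qquad m_j(t):=\frac{E[\tau(X)Y_j|g(X)=t]}{E[\tau(X)|g(X)=t]}.\tag{1}$$

If $Y_2=\phi(X)$, then $\Psi$ is the population mean of a weighted regression residual. Sample sums of such residuals are the subject of Escanciano, Jacho-Chávez and Lewbel (2014, henceforth EJL). If $Y_1=Y_2$, then $\Psi$ is the variance left unexplained by a propensity or risk score. Ratios of two such parameters are the targets of Robinson's (1988) regression with a generated control, which underlies selection corrections like that of Ahn and Powell (1993).

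EJL obtain two expansions. The first imposes no index restriction, but is centered at a given conditioning variable. The second accounts for the estimation of that variable, but requires $E[Y_1|X]=E[Y_1|g(X)]$. This restriction fails under the alternatives of their specification test and whenever a control function model is only an approximation. Without it, an error in $g$ changes which observations are pooled together, and so changes the functions $m_j$ themselves.

Hahn and Ridder (2013) calculate the resulting influence function by the pathwise derivative method of Newey (1994). Mammen, Rothe and Schienle (2012, 2016) give sufficient conditions for kernel estimators. Escanciano and Pérez-Izquierdo (2026) construct locally robust estimators with machine learning first steps, and Wu, Bonvini, Kennedy, Brand and Xie (2026) study regression on an estimated propensity score. Root-n results in this literature assume that the second-step regression is smooth and depends regularly on the first step. Without an index restriction, however, $m_j$ is not a primitive of the model. It is an average over the level sets of $g$, and its regularity is dictated by their geometry.

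We place assumptions on the primitives instead. The density of $X$ and the regressions of the outcomes on $X$ are smooth, and $g$ lies in a small $s$-Hölder ball, $s>2$, around a smooth function with at most one critical point, which is nondegenerate. The lower bounds also require that the index restriction fail in a nondegenerate way. There are three contributions.

First, if $p\le3$, a critical point of $g$ makes root-n estimation impossible for every $s$. For $s>9$ we find the minimax rates, up to a logarithmic factor at planar saddles, and show that a kernel plug-in estimator attains them. At a local extremum with $p=2$, the usual formula gives a finite asymptotic variance although no root-n estimator exists.

Second, if $p\ge4$ or there is no critical point, the smoothness threshold for root-n estimation is

$$s^*(p):=\max\Big\{\frac94,\ \frac32+\frac p8,\ \frac p4\Big\}.\tag{2}$$

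The familiar requirement that the first step converge faster than $n^{-1/4}$, which amounts to $s>p/2$, is thus insufficient for $p\le4$ and unnecessary for $p\ge5$.

Third, in those two cases we construct an estimator that is asymptotically linear for every $s>s^*(p)$. It does not need to know whether a critical point is present.

The irregularity found here differs from the thin-set identification of Khan and Tamer (2010) and Chen and Gao (2025). The latter study integrals over one regular level set. By contrast, $\Psi$ is an average over a set of positive probability, and the obstruction comes from a singular level set. The singularities of the density of $g(X)$ are those of Van Hove (1953), and we handle their dependence on $g$ with the flow argument of Moser (1965). The lower bounds use sign mixtures as in Bickel and Ritov (1988) and Birgé and Massart (1995), from whom the threshold $p/4$ is familiar. The estimator borrows Taylor expansions with independent subsamples from Nemirovski (2000), and the selective removal of high-resolution terms from Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen and van der Vaart (2008). To our knowledge, the dimension threshold, the rates at critical points and the threshold (2) are new.

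Section 2 states the results, Section 3 applies them to partially linear regression, and Section 4 concludes. Appendix A contains the main proofs. Appendix B contains the results on level-set integrals that they use.

## 2 A Characterization of Root-n Estimability

Let $X$ take values in $\mathcal X:=[-1,1]^p$ with density $f$, let $D\in[0,1]$, and let $Y:=(Y_1,Y_2)$ be bounded by a fixed constant. Put $V:=(1,Y_1,Y_2,Y_1Y_2)$ and $\mu(x):=E[V|X=x]$, with components numbered $0,\dots,3$. The functions $\tau\ge0$ and $\omega$ are infinitely differentiable with compact support, and the support of $\tau$ lies in the interior of $\mathcal X$. We write $C^s$ for Hölder spaces, $H^\gamma$ for $L_2$-Sobolev spaces and $\mathcal H^{p-1}$ for surface measure.

For a function $w$ of $x$, define the level-set integral

$$R_gw(t):=\int_{\{g=t\}}\frac{w}{|\nabla g|}\,d\mathcal H^{p-1},\qquad\text{so that}\qquad\int\psi(t)R_gw(t)\,dt=\int\psi(g(x))w(x)\,dx.$$

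Put $a:=\tau f\mu$ and $A:=R_ga$. Then $m_j=A_j/A_0$ and

$$\Psi=\Psi(g,a):=\int\Phi(t,R_ga(t))\,dt,\qquad\Phi(t,A):=\omega(t)\Big(A_3-\frac{A_1A_2}{A_0}\Big).$$

The gradient of $\Phi$ in $A$ is $q:=\omega\,(m_1m_2,-m_2,-m_1,1)$. Its Hessian is $-2Q_A$, where $Q_A$ is the symmetric bilinear form with $Q_A(B,B):=\omega\,(B_1-m_1B_0)(B_2-m_2B_0)/A_0$.

The formal pathwise derivative gives the influence function of Hahn and Ridder (2013),

$$\mathrm{IF}:=\tau(X)\,q(g(X))\cdot V-\Psi+\frac{\alpha(X)}{f(X)}\{D-g(X)\},\tag{3}$$

where $\alpha:=q'(g)\cdot a$. Explicitly,

$$\alpha=\omega'(g)\,(m_1m_2,-m_2,-m_1,1)\cdot a-a_0\,\omega(g)\big[m_1'\,(\mu_2-m_2)+m_2'\,(\mu_1-m_1)\big],\tag{4}$$

with $m_j$ and $m_j'$ evaluated at $g(x)$. Under the index restriction and without trimming, (3) is the summand in EJL's expansion.

The model is a neighborhood of a reference law $P_*$, whose features carry a star.

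**Assumption 1** *(i) $f_*$, $g_*$ and $\mu_*$ are infinitely differentiable on $\mathcal X$, and $f_*>0$; (ii) $\varsigma^2(x):=E_*[\mathrm{Var}_*(D|X,Y)|X=x]$ is bounded away from zero; (iii) the support of $\omega$ lies in the interior of a compact interval $I$, and every $t\in I$ equals $g_*(x)$ for some $x$ with $\tau(x)>0$ and $\nabla g_*(x)\ne0$.*

**Assumption 2** *Either (R) $g_*$ has no critical point in the support of $\tau$, or (C) it has exactly one, $x_*$. In case (C), the Hessian at $x_*$ is nonsingular and $\tau(x_*)\omega(t_*)\ne0$, where $t_*:=g_*(x_*)$.*

In case (C), let $\Sigma:=\{x\ne x_*:g_*(x)=t_*,\ \tau(x)>0\}$ and

$$b_j:=\int_\Sigma\frac{\tau f_*\{\mu_{j*}-\mu_{j*}(x_*)\}}{|\nabla g_*|}\,d\mathcal H^{p-1},\qquad j=1,2.$$

**Assumption 3** *Under $P_*$: (i) $\tau\,\omega(g)\{\mu_1-m_1(g)\}\{\mu_2-m_2(g)\}\ne0$ at some point $x_1$, with $g_*(x_1)\ne t_*$ in case (C); (ii) in case (C) with $p\le3$, $b_1b_2\neq0$, and if $p=3$ then $b_2\mu_1+b_1\mu_2$ is not constant on $\Sigma$.*

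Assumption 1(ii) lets $g$ vary while the law of $(X,Y)$ stays fixed. Assumption 1(iii) keeps the trimmed density of $g(X)$ away from zero on $I$. Assumption 3 is used only for lower bounds. Part (i) says that the index restriction fails for both outcomes. Part (ii) says that their means at the critical point differ from their averages over the rest of its level set.

For $s>2$, let $\mathcal P_s$ be the set of laws with

$$\|g-g_*\|_{C^s}\le\delta,\qquad f\ge\tfrac12\min f_*,\qquad\|f-f_*\|_{C^k}+\|\mu-\mu_*\|_{C^k}\le M_k\quad(k=0,1,\dots).$$

The constants $M_k\ge0$ are arbitrary, and $\delta>0$ is fixed and sufficiently small. All stochastic order symbols are uniform over $\mathcal P_s$. An estimator *attains* the rate $r_n$ if its error is $O_P(r_n)$. We call $r_n$ a *lower bound* if, for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_{\widehat\Psi}\ \sup_{P\in\mathcal P_s}P\big(|\widehat\Psi-\Psi|>c\,r_n\big)>0.$$

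**Theorem 2.1** *Let Assumptions 1–3 hold, and let $s>2$ with $s\ne s^*(p)$. Some estimator attains the rate $n^{-1/2}$ if and only if $s>s^*(p)$ and either (R) holds or $p\ge4$.*

**Remark 2.1** *Finitely many critical points as in (C), with distinct critical values, reduce to Assumption 2. Split $\omega$ by a partition of unity so that each piece meets at most one critical value. The corresponding piece of $\Psi$ is unchanged if $\tau$ is multiplied by a cutoff in $g_*$ that equals one near the support of that piece. Upper bounds then add up. The lower bounds perturb $g$ in an arbitrarily small ball, which can be arranged to change only one piece.*

Theorem 2.1 follows from the three results below.

### 2.1 Critical Points

For intuition, note that near a critical value the density of $g(X)$ has a singular part of order $|t-t_*|^{p/2-1}$, possibly times a logarithm. This part is generated by observations near $x_*$, whose outcome means differ from those on the rest of the level set. The singularity therefore passes to $m_j$, and $m_j'$ is square integrable only for $p\ge4$. For an extremum with $p\le2$, $m_j$ jumps at $t_*$. The derivative of $\Psi$ then contains a point mass at $x_*$ that (3) does not record (Lemma B.3).

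Let $K$ be a smooth, compactly supported kernel on $\mathbb R^p$ of order greater than $s$, and put $K_\ell:=\ell^{-p}K(\cdot/\ell)$. Let $\widehat g$ be the Nadaraya–Watson (NW) estimator with bandwidth $\ell$, and let $\widehat a:=\tau\,n^{-1}\sum_iV_iK_\ell(\cdot-X_i)$. Estimators are set to zero when they are undefined.

**Theorem 2.2** *Let Assumptions 1 and 2(C) hold, with $p\le3$ and $s>9$. Take $\ell=n^{-1/(2s+p)}$ if $p\le2$, and $\ell=n^{-1/(2s)}$ if $p=3$. Then $\Psi(\widehat g,\widehat a)$ attains the rate in the middle column below. If Assumption 3(ii) also holds, the last column is a lower bound.*

| Case | Rate attained | Lower bound |
|---|---|---|
| $p=1$ | $n^{-s/(2s+1)}$ | $n^{-s/(2s+1)}$ |
| $p=2$, extremum | $n^{-s/(2s+2)}$ | $n^{-s/(2s+2)}$ |
| $p=2$, saddle | $n^{-s/(2s+2)}$ | $n^{-s/(2s+2)}(\log n)^{-3}$ |
| $p=3$ | $\sqrt{\log n/n}$ | $\sqrt{\log n/n}$ |

**Remark 2.2** *For an extremum with $p\le2$, estimating the average $\Psi$ is as hard as estimating $g$ at one point. When $p=2$, Lemma B.2 shows that $\alpha$ is bounded in this case, so a finite variance in (3) does not establish regularity. None of this conflicts with EJL's theorem, since their index restriction forces $b_1=0$.*

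### 2.2 The Smoothness Threshold

Away from critical points, changing $g$ by $h^s$ on the scale $h$ can change $m_j$ by $h^{s-1}$. This loss of one derivative produces the first two terms in (2).

**Theorem 2.3** *Let Assumptions 1, 2 and 3(i) hold. The following are lower bounds:*

*(i) $n^{-4(s-1)/(4s+1)}$, if $2<s<3$;*

*(ii) $n^{-6(s-1)/(4s+p)}$, if $2<s<3$ and $p\ge2$;*

*(iii) $n^{-4s/(4s+p)}$, if $s>2$ and $p\ge2$.*

*They remain valid when the law of $(X,Y)$ is known.*

We now construct an estimator for $s>s^*(p)$. Lowering $s$ if necessary, assume that it is not an integer. Put

$$\beta:=\min\{2,\max(5/4,\,1/2+p/8)\},\qquad\text{so that}\qquad s^*(p)=\max\{\beta+1,\,p/4\}.$$

Fix a large integer $\bar k$ and a small $\eta>0$, depending only on $s$ and $p$. Split the sample into a pilot fold of size $\lceil n/\log n\rceil$, a fixed number of small folds of size $n':=\lceil n/\log^2n\rceil$, and a main fold with the remaining observations.

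*Step 1.* On the pilot fold, compute the NW estimator $\widehat g$ with bandwidth $1/N_0$, where $N_0:=n'^{1/(2s+p)}$. Also compute kernel estimators $\widehat f$ and $\widehat a$, with bandwidth $n^{-c}$ for a small $c>0$ and a kernel of high order, so that their errors in $C^s$ are $o_P(n^{-1/2+\eta/2})$. Put $\widehat u:=\{D-\widehat g(X)\}/\widehat f(X)$.

*Step 2.* Let $k_{N_0}:=K_{1/N_0}$, and let $k_N:=K_{1/N}-K_{2/N}$ for $N=2N_0,4N_0,\dots$ up to $n$. With $\mathbb P^{(i)}$ the average over fold $i$, put $\widehat e^{(i)}_N(x):=\mathbb P^{(i)}[k_N(x-X)\widehat u]$.

*Step 3.* Regard functions of $t$ as functions on the circle $\mathbb R/4\mathbb Z$. For $\lambda=2,4,\dots$, let $\mathcal T_\lambda$ be the span of the Fourier modes with index in $\lambda/2<|j|\le\lambda$, and let $\mathcal T_1$ correspond to $|j|\le1$. Let $\Pi_\lambda$ be the orthogonal projection on $\mathcal T_\lambda$. Put $\Lambda:=n^{1/(4\beta)-\eta}$. Using folds $0,\dots,\bar k$, define the trigonometric polynomial $\widehat A$ by setting, for $\psi\in\mathcal T_\lambda$ and $\lambda\le\Lambda$,

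$$\langle\psi,\widehat A\rangle:=\int\psi(\widehat g)\,\widehat a\,dx+\mathbb P^{(0)}\big[\psi'(\widehat g(X))\,\widehat a(X)\,\widehat u\big]+J_\lambda(\psi),$$

$$J_\lambda(\psi):=\sum_{k=2}^{\bar k}\frac1{k!}\sum_{(N_1,\dots,N_k)}\int\psi^{(k)}(\widehat g)\,\widehat a\prod_{i=1}^k\widehat e^{(i)}_{N_i}\,dx.$$

For a tuple $(N_1,\dots,N_k)$, let $N$ be the geometric mean of the entries left after deleting one largest entry. The inner sum retains the tuple if and only if

$$\lambda^k(N^p/n)^{(k-1)/2}\le n^{-\eta}\nu_\lambda,\qquad\nu_\lambda:=\min\{\lambda^\beta,(n/\lambda)^{1/4}\}.\tag{5}$$

*Step 4.* Build four copies $\widehat A^1,\dots,\widehat A^4$ from disjoint folds. Fold 0 of $\widehat A^4$ is the main fold, with average $\mathbb P$, and all other folds are small. Let $\widetilde A:=\sum_{\lambda\le\Lambda_1}\Pi_\lambda\widehat A^1$ with $\Lambda_1:=n^{1/(4\beta+1)-\eta}$. Let $\widetilde q$ and $\widetilde Q$ be $q$ and $Q_A$ computed from $\widetilde A$. The estimator is

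$$\widehat\Psi:=\mathbb P\big[\tau(X)\,\widetilde q(\widehat g(X))\cdot V\big]-\int\widetilde q(\widehat g)\cdot\widehat a\,dx+\int\widetilde q\cdot\widehat A^4\,dt-\int\widetilde Q(\widehat A^2,\widehat A^3)\,dt.\tag{6}$$

**Theorem 2.4** *Let Assumptions 1 and 2 hold, let $s>s^*(p)$, and suppose that (R) holds or $p\ge4$. Then $\mathrm{IF}$ has uniformly bounded variance and*

$$\sqrt n\,(\widehat\Psi-\Psi)=\frac1{\sqrt n}\sum_{i=1}^n\mathrm{IF}_i+o_P(1).$$

*In particular, $\sqrt n(\widehat\Psi-\Psi)\to_dN(0,E[\mathrm{IF}^2])$ under each $P\in\mathcal P_s$.*

**Remark 2.3** *For $p\le4$ and $2<s<9/4$, $g$ can be estimated faster than $n^{-1/4}$, and yet $\Psi$ is not root-n estimable under Assumption 3(i). For $p\ge12$, Theorem 2.4 covers every first step whose optimal rate is polynomially faster than $n^{-1/6}$.*

## 3 Example: Partially Linear Regression with a Generated Control

Let $Y$ be a bounded scalar outcome and $T$ a bounded regressor, and take $\omega\ge0$. Write $\Psi_P(Y_1,Y_2)$ to display the outcomes. The coefficient on $T$ in the trimmed least squares projection of $Y$ on $T$ and an unrestricted function of $g(X)$ is

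$$\theta(P):=\Psi_P(Y,T)/\Psi_P(T,T).$$

This is the target of a partially linear regression whether or not the model is correctly specified. Let the conditions defining $\mathcal P_s$ hold for both pairs $(Y,T)$ and $(T,T)$, with Assumption 1(ii) conditional on $(X,Y,T)$. Suppose that $\Psi_P(T,T)$ is bounded away from zero, and put $\theta_*:=\theta(P_*)$.

**Corollary 3.1** *Under the conditions of Theorem 2.2 or of Theorem 2.4, the ratio of the corresponding estimators attains the same rate for $\theta$. The lower bounds of Theorem 2.2 hold for $\theta$ if Assumption 3(ii) holds for the pair $(Y-\theta_*T,\,T)$.*

Under correct specification, $Y-\theta_*T$ satisfies the index restriction and $b_1=0$. The lower bounds apply as soon as misspecification makes Assumption 3(ii) hold, however slightly.

Ordinary designs satisfy the assumptions. Let $X$ be uniform on $[-1,1]^2$. Let $D$ and $Y_1=Y_2$ be conditionally independent binary variables with

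$$g_*(x)=\tfrac12+\tfrac14x_1x_2,\qquad E_*[Y_1|X=x]=\tfrac12+\tfrac14x_1^2.$$

Take $\tau(0)>0$, and let $\omega$ be supported near $1/2$ with $\omega(1/2)\neq0$. The origin is a saddle and $b_1=b_2>0$. One interaction term in the propensity score thus prevents root-n estimation of the residual variance. The same is true for $p=3$ with $g_*=\frac12+\frac18(x_1x_2+x_3^2)$. For $p=4$ with $g_*=\frac12+\frac18(x_1x_2+x_3x_4)$, root-n estimation is possible for every $s>9/4$.

## 4 Concluding Remarks

Without an index restriction, the regularity of a parameter that conditions on a generated regressor depends on the geometry of the first step as well as its smoothness. In the model studied here, nondegenerate critical points are harmless for root-n estimation from dimension four on. In lower dimensions they rule it out, unless the cancellations excluded by Assumption 3(ii) occur. Root-n inference there requires a further restriction, such as trimming the critical values or assuming that $g$ is strictly monotone in one covariate.

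Several questions remain open. We do not treat $s=s^*(p)$, and we do not claim that the lower bounds of Theorem 2.3 are attained below the threshold. The condition $s>9$ in Theorem 2.2 is not optimized, and a logarithmic gap remains at planar saddles. Vector-valued conditioning variables, such as the double index in EJL's selection model, and rough covariate densities are not covered.

## Appendix A Main Proofs

Constants in $\lesssim$ and $\asymp$ are uniform over the model. Fix a compact neighborhood $\mathcal U$ of the support of $\tau$, interior to $\mathcal X$, that contains no further critical point of $g_*$. Call $g$ *admissible* if it is within $2\delta$ of $g_*$ in $C^2(\mathcal U)$. For small $\delta$, admissible functions have the following properties.

- In case (R), $|\nabla g|\gtrsim1$ on $\mathcal U$.
- In case (C), $g$ has one critical point $x_g$ in $\mathcal U$, of the same type as $x_*$, and $|\nabla g(x)|\asymp|x-x_g|$. We put $t_g:=g(x_g)$.
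- On $I$, $A_0\gtrsim1$ by Assumption 1(iii).
- On $I$, $\rho_g:=R_g1_{\mathcal U}\lesssim A_0$. Indeed, $a_0\gtrsim1$ near $x_g$, and the rest of $\mathcal U$ contributes a bounded amount.

Testing against $\psi(t)$ gives, in the sense of distributions and for compactly supported $w$ and vector fields $\xi$,

$$\partial_\theta R_{g+\theta u}w=-\partial_tR_{g+\theta u}(wu),\qquad\partial_tR_g(\xi\cdot\nabla g)=R_g(\mathrm{div}\,\xi).\tag{A-1}$$

Thus $\partial_tR_gw=R_g(\mathsf Tw)$ for $w$ supported away from critical points, where $\mathsf Tw:=\mathrm{div}(w\nabla g/|\nabla g|^2)$. Direct algebra gives $q\cdot A=\Phi(t,A)$, $Q_A(A,\cdot)=0$, and

$$\Phi(t,A+B)=q\cdot(A+B)-\frac{A_0}{A_0+B_0}\,Q_A(B,B).\tag{A-2}$$

We also use the standard kernel bounds, which follow from Bernstein's inequality and discretization (see Hansen, 2008). Consider a kernel average of bounded data with a smooth, compactly supported kernel and a polynomial bandwidth $\ell$, where $n\ell^p/\log n\to\infty$. With probability tending to one, uniformly on interior compact sets, its $j$th derivatives differ from their means by at most $C\ell^{-j}\{\log n/(n\ell^p)\}^{1/2}$. For a $C^s$ target, a kernel of order greater than $s$ and $j\le s$, the bias is $O(\ell^{s-j})$.

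**Lemma A.1** *Let $w_0,\dots,w_J$ be functions of $x$, where $w_1,\dots,w_J$ have disjoint supports. For $\iota\in\{-1,1\}^J$ put $w_\iota:=w_0+\sum_{j\ge1}\iota_jw_j$. Suppose that $w_0$ and all $w_\iota$ have $C^s$ norm at most $\delta$, that $n^2\sum_{j\ge1}\|w_j\|_2^4\lesssim1$, and that for all $\iota$*

$$|\Psi(g_*+w_\iota,a_*)-\Psi(g_*+w_0,a_*)|\gtrsim r_n.$$

*Then $r_n$ is a lower bound, even when the law of $(X,Y)$ is known.*

**Proof of Lemma A.1:** Put $U:=\{D-E_*[D|X,Y]\}/\varsigma^2(X)$ and $dP_w:=\{1+w(X)U\}\,dP_*$. For small $\delta$, $|wU|\le1/2$. Since $E_*[U|X,Y]=0$ and $E_*[DU|X]=1$, the law $P_w$ has the same law of $(X,Y)$ as $P_*$, and its first step is $g_*+w$.

We have $dP_{w_\iota}/dP_{w_0}=1+\sum_j\iota_jv_j$, with $v_j:=w_jU/(1+w_0U)$. Under $P_{w_0}$ the $v_j$ are centered and have disjoint supports, with second moments $c_j\lesssim\|w_j\|_2^2$. The chi-square divergence between the uniform mixture of the $P_{w_\iota}^n$ and $P_{w_0}^n$ therefore satisfies

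$$1+\chi^2=E_{\iota,\iota'}\Big(1+\sum_j\iota_j\iota_j'c_j\Big)^n\le\prod_j\cosh(nc_j)\le\exp\Big(\frac{n^2}2\sum_jc_j^2\Big)\lesssim1.$$

A bounded divergence keeps the sum of the error probabilities of every test away from zero (Tsybakov, 2009, Chapter 2). Apply this to the test that rejects when $|\widehat\Psi-\Psi(P_{w_0})|>cr_n$, with $c$ small. *Q.E.D.*

**Proof of Theorem 2.2:** *Upper bounds.* The kernel bounds show that $\widehat g$ is admissible and bounded in $C^4$ with probability tending to one. Lemma B.3 gives

$$\Psi(\widehat g,\widehat a)-\Psi=L(\widehat g-g)+\int q(g)\cdot(\widehat a-a)\,dx+O_P\Big(\ell^{2s-6}+\frac{\log n}{n\ell^{p+6}}\Big).$$

Since $s>9$, the remainder is $o_P(\ell^s)$ for both choices of $\ell$. The integral is $O_P(\ell^s+n^{-1/2})$, because $q$ is bounded.

Write $\widehat g=\widehat T/\widehat f$. Then $\widehat g-g=(\widehat T-g\widehat f)/f$ up to a term that is uniformly $o_P(\ell^s)$. Because $L$ is a measure of bounded total variation,

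$$E\big|L\{(\widehat T-g\widehat f)/f\}\big|\lesssim\sup_{x\in\mathcal U}E|\widehat T(x)-g(x)\widehat f(x)|\lesssim\ell^s+(n\ell^p)^{-1/2}.$$

This proves the result for $p\le2$.

For $p=3$, $L(u)=\int\alpha u$. The variable $L\{(\widehat T-g\widehat f)/f\}$ has mean $O(\ell^s)=O(n^{-1/2})$ and variance at most $Cn^{-1}\big\||K_\ell|*|\alpha|\big\|_2^2$. Here $|\alpha|\lesssim|g-t_g|^{-1/2}$ and $\rho_g\lesssim1$, by Lemmas B.1 and B.2. On $\{|g-t_g|>\ell^3\}$, $\alpha$ has squared $L_2$ norm $O(\log n)$. On the complement it has $L_1$ norm $O(\ell^{3/2})$, while $\|K_\ell\|_2\lesssim\ell^{-3/2}$. Young's inequality bounds the variance by $C\log n/n$.

*Lower bounds.* We work at $P_*$, in the notation of Lemma B.2, and use Lemma A.1 with $J=1$ and $w_0=0$. By Lemma B.3, it suffices to find $u$ with

$$\|u\|_{C^s}\le\delta,\qquad\|u\|_2^2\lesssim1/n,\qquad|L(u)|\gtrsim r_n,\qquad\|u\|_{C^3}^2=o(r_n).$$

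Let $\zeta\ge0$ be a smooth bump with $\zeta(0)=1$. When $p\le2$, a function $c\ell^s\zeta((x-x')/\ell)$ with small $c$ meets all requirements except possibly the third.

For an extremum with $p\le2$, take $x'=x_*$. Since $\alpha$ is integrable, $\int\alpha u=o(\ell^s)$. For small $\ell$, $u$ vanishes on $\Sigma$. Hence $L(u)=-c\ell^s[q]\cdot A^-+o(\ell^s)$, where the superscripts $\pm$ denote limits as $z\to0\pm$ and $A^-=\int_\Sigma a/|\nabla g|\,d\mathcal H^{p-1}$. The definition of $q$ gives

$$(q^+-q^-)\cdot A^-=\omega(t_*)A_0^-\,(m_1^+-m_1^-)(m_2^+-m_2^-).$$

By (B-2), $m_j^+-m_j^-=b_j(1/A_0^+-1/A_0^-)$, where $A_0^+=\infty$ if $p=1$. This is nonzero, so $|L(u)|\asymp\ell^s$.

For a saddle with $p=2$, take $x'=x_*+\ell v$, where $v$ is a unit eigenvector of the Hessian with positive eigenvalue. Let $\zeta$ have small support. On the support of $u$ we have $z:=g_*-t_*\asymp\ell^2$ and $A_0\asymp\log n$. By (B-2), $m_j'\sim\gamma b_j/(zA_0^2)$ and $\mu_j-m_j\sim-b_j/A_0$ there. Hence (4) gives

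$$\alpha\sim\frac{2\gamma\,a_0(x_*)\,\omega(t_*)\,b_1b_2}{zA_0^3},$$

and $|L(u)|\asymp\ell^s(\log n)^{-3}$.

For $p=3$, (4) and (B-2) give, as $z\downarrow0$,

$$\alpha=\pm\frac{\gamma\,a_0\,\omega(t_*)}{2A_0(t_*)^2\sqrt z}\Big[b_2\{\mu_1-m_1(t_*)\}+b_1\{\mu_2-m_2(t_*)\}+o(1)\Big]+O(1).$$

By Assumption 3(ii), the leading part of the bracket is nonzero at some $x'\in\Sigma$. Near $x'$, on the side $z>0$, $\alpha$ therefore has constant sign and $|\alpha|\asymp z^{-1/2}$. Let $\chi\ge0$ be a bump at $x'$ with small support. Let $\zeta_1\geq0$ be smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. Put

$$u:=(n\log n)^{-1/2}\,\chi\,z^{-1/2}\zeta_1(z/h),\qquad h:=n^{-c},$$

with $z$ evaluated at $g_*(x)$. For small $c$, $\|u\|_{C^s}=o(n^{-1/4})$. Since $\nabla g_*(x')\ne0$, we get $\|u\|_2^2\asymp1/n$ and $|L(u)|\asymp\sqrt{\log n/n}$. *Q.E.D.*

**Proof of Theorem 2.3:** We work at $P_*$ and write $g=g_*$, $R=R_g$ and $Q=Q_A$. Near $t_1:=g(x_1)$, the functions $A$ and $q$ are smooth. Near $x_1$, choose smooth coordinates $y=(t,y')$ with $t=g(x)$. In them, $R$ is integration over $y'$ against a smooth Jacobian.

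Let $v\ge0$ be a bump with $v(x_1)>0$ and small support. By Assumption 3(i), for $i=1,2$ the function $Q(R(av^i),R(av^i))$ has constant sign and is not identically zero. Also $Q(R(av^2),a(x_1))\ne0$ at $t_1$.

Let $h\to0$ and $\varepsilon:=ch^{s-1}$, with $c$ small. Each perturbation $u$ on the scale $h$ below is supported in the support of $v$ and satisfies $\|u\|_{C^j}\lesssim\varepsilon h^{1-j}$ for all $j$. In particular $\|u\|_{C^s}\lesssim c$. By (A-1), $\partial_\theta^kR_{g+\theta u}a=(-1)^kR_{g+\theta u}\mathsf T^k(au^k)$, where $\mathsf T$ is formed from $g+\theta u$. Each application of $\mathsf T$ costs a factor $h^{-1}$, so this derivative is $O(\varepsilon^k)$. Taylor's theorem and (A-2) give, uniformly in $t$,

$$A^u:=R_{g+u}a=A-\partial_tR(au)+\tfrac12\partial_t^2R(au^2)+O(\varepsilon^3),\tag{A-3}$$

$$\Psi(g+u,a)-\Psi(g,a)=\int\{q(g+u)-q(g)\}\cdot a\,dx-\int\frac{A_0}{A_0^u}\,Q(A^u-A,A^u-A)\,dt.\tag{A-4}$$

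(i) Take $h=n^{-2/(4s+1)}$ and $u=\varepsilon hv\sum_j\iota_j\zeta(t/h-j)$, where $\zeta\ne0$ is smooth, supported in $(0,1)$, and has integral zero. There are $O(1/h)$ terms, each with squared $L_2$ norm $O(h^{2s+1})$, as Lemma A.1 requires.

The first integral in (A-4) is $\int\alpha u+O(\varepsilon^2h^2)=O(\varepsilon h^2)$. This is $o(\varepsilon^2)$ because $s<3$. By (A-3), $A^u-A=-\varepsilon R(av)\sum_j\iota_j\zeta'(t/h-j)+o(\varepsilon)$. Uniformly in the signs, the second integral is therefore

$$\varepsilon^2\Big\{\int\zeta'^2\int Q(R(av),R(av))\,dt+o(1)\Big\}.$$

This has the order claimed.

(ii) Take $h=n^{-2/(4s+p)}$. Let $\zeta\neq0$ be smooth and supported in $(0,1)^p$, with $\int\zeta(t,y')P(y')\,dy'=0$ for all $t$ and all polynomials $P$ of degree at most $\lceil s\rceil$. Let $\Theta$ be the 1-periodic extension of $\int\zeta(t,y')^2dy'$, which is not constant. Put

$$u_1:=\varepsilon h\,v^2\,\Theta'(t/h),\qquad u_2:=\varepsilon h\,v\sum_{j\in\mathbb Z^p}\iota_j\,\zeta(y/h-j).$$

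There are $O(h^{-p})$ terms in $u_2$, each with squared norm $O(h^{2s+p})$. So Lemma A.1 applies with $w_0=u_1$, once the separation is established.

Taylor expansion in $y'$ within each cell, together with the vanishing moments, gives

$$\partial_tR(au_2)=O(\varepsilon^2h^2),\qquad\partial_t^2R(au_1u_2)=O(\varepsilon^2h^2),\qquad\int\alpha u_2=O(\varepsilon^2h^3).\tag{A-5}$$

Write $\mathcal R:=R(av^2)$. By (A-3), (A-5) and a Riemann sum in $y'$,

$$B:=A^{u_1}-A=-\varepsilon\mathcal R\,\Theta''(t/h)+o(\varepsilon),\qquad B':=A^{u_1+u_2}-A^{u_1}=\tfrac12\varepsilon^2\mathcal R\,\Theta''(t/h)+o(\varepsilon^2).$$

Expanding $\Phi$ yields

$$\Psi(g+u_1+u_2,a)-\Psi(g+u_1,a)=\int q\cdot B'\,dt-2\int Q(B,B')\,dt+O(\varepsilon^4).$$

The first term equals $\int\{q(g+u_1+u_2)-q(g+u_1)\}\cdot a\,dx$. It is $O(\varepsilon^2h^2)$ by (A-5), hence $o(\varepsilon^3)$ because $s<3$. The second term is $\varepsilon^3\{\int_0^1\Theta''^2\int Q(\mathcal R,\mathcal R)\,dt+o(1)\}$, which has the order claimed.

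(iii) We first move to a first step at which $q''(g)\cdot a$ is nonzero at $x_1$. Consider $g_\vartheta:=g+\vartheta v^2\sin\{(g-t_1)/h_1\}$, with associated function $q_\vartheta$. By (A-1), and because the Hessian of $\Phi$ is $-2Q$,

$$\partial_\vartheta\big\{q_\vartheta''(g_\vartheta(x_1))\cdot a(x_1)\big\}\Big|_{\vartheta=0}=-2h_1^{-3}\,Q(\mathcal R(t_1),a(x_1))+O(h_1^{-2}).$$

This is nonzero for a small fixed $h_1$. So there is a fixed $\vartheta$ with $\|g_\vartheta-g\|_{C^s}<\delta/2$ and $q_\vartheta''(g_\vartheta)\cdot a\ne0$ near $x_1$.

Replace $g$ by $g_\vartheta$, choose the coordinates accordingly, shrink the support of $v$, and take $u=u_2$ as in (ii). By (A-3) and (A-5), $A^u-A=O(\varepsilon^2)$. Then (A-4) equals

$$\tfrac12\int\{q''(g)\cdot a\}\,u^2\,dx+O(\varepsilon^2h^3+\varepsilon^3h^3+\varepsilon^4).$$

Since $s>2$, this has exact order $\varepsilon^2h^2\asymp n^{-4s/(4s+p)}$. Apply Lemma A.1 with $w_0=g_\vartheta-g_*$. *Q.E.D.*

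The next lemma contains the arithmetic behind the rule (5). Write $s^*=s^*(p)$.

**Lemma A.2** *Let $k\ge2$, $0\le l\le1/(4\beta)$ and $w:=\min\{\beta l,(1-l)/4\}$. Suppose that $kl+(k-1)(pr-1)/2\ge w$. Then there is $\sigma\in[0,2]$, with $\sigma=0$ if $p\le4$, such that*

$$\mathcal E:=(ks^*-\sigma)r+(\beta+\sigma-k)l\ge1/2.$$

**Proof of Lemma A.2:** If $p\le12$, then $s^*=\beta+1$ and $p\le8\beta-4$. If $p\ge12$, then $s^*=p/4$ and $\beta=2$. In both cases

$$\frac{s^*-c}p\ge\frac{\beta+1-c}{8\beta-4}\qquad\text{for }0\le c\le\beta+1.\tag{A-6}$$

Since $l\le1/5$, we have $w\ge l$, and the hypothesis gives $pr\ge1-2l\ge(8\beta-4)/(8\beta)$. Hence $(s^*-c)r\ge(\beta+1-c)/(8\beta)$. In particular $s^*r\ge l$, so the expression $\mathcal E$ is nondecreasing in $k$. There are four cases.

- If $p\le4$, take $\sigma=0$. Then $\mathcal E\ge\frac98(1-2l)-\frac34l\ge\frac{21}{40}$.
- If $p\geq5$ and $k\ge3$, take $\sigma=3-\beta$. Then $\mathcal E\ge(3s^*-3+\beta)r\ge4\beta/(8\beta)=1/2$.
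- If $p\ge5$, $k=2$ and $w=\beta l$, the hypothesis reads $pr+(4-2\beta)l\ge1$. Take $\sigma=4-2\beta$. By (A-6), $\mathcal E=2(s^*-2+\beta)r+(2-\beta)l\ge pr/2+(2-\beta)l\ge1/2$.
- If $p\ge5$, $k=2$ and $w=(1-l)/4$, then $l\ge1/(4\beta+1)$ and $pr\ge(3-9l)/2$. Take $\sigma=2$. By (A-6), $\mathcal E\ge\beta(3-9l)/(8\beta-4)+\beta l$. This bound is affine in $l$. It equals $5\beta/(8\beta+2)$ at $l=1/(4\beta+1)$, and $\frac14+(12\beta-9)/(32\beta-16)$ at $l=1/(4\beta)$. Both values are at least $1/2$, because $\beta\ge5/4$. *Q.E.D.*

For Theorem 2.4, we condition on the pilot fold. Define

$$e:=(g-\widehat g)f/\widehat f,\qquad\bar g:=\widehat g+e,\qquad\bar A:=R_{\bar g}\widehat a.$$

By the kernel bounds and interpolation, the following hold on a neighborhood of $\mathcal U$ with probability tending to one:

- $\widehat g$ and $\bar g$ are admissible and bounded in $C^s$, and $\|\widehat g\|_{C^3}\lesssim N_0$;
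- $\|\widehat g-g\|_{C^\gamma}+\|e\|_{C^\gamma}\lesssim N_0^{\gamma-s}$ for $0\le\gamma\le s$;
- $\widehat f$ and $\widehat a$ have errors at most $n^{-1/2+\eta/2}$ in $C^s$.

We work on this event. We have $\beta<s-1$, and $\beta<(p-1)/2$ when $p\ge4$. By Lemma B.1, $A$ and $\bar A$ are therefore bounded in $H^{\beta'}$ for some $\beta'>\beta$.

**Lemma A.3** *Under the conditions of Theorem 2.4, let $\lambda\le\Lambda$ and $\psi\in\mathcal T_\lambda$ with $\|\psi\|_2=1$. For each copy of $\widehat A$, with sd denoting the standard deviation:*

*(a) $|E\langle\psi,\widehat A\rangle-\langle\psi,\bar A\rangle|\lesssim n^{-1/2-\eta}\lambda^\beta$;*

*(b) $\mathrm{sd}\,J_\lambda(\psi)\lesssim n^{-1/2-\eta/2}\nu_\lambda$;*

*(c) $\mathrm{sd}\langle\psi,\widehat A\rangle\lesssim d_\lambda:=\min\{n^{-1/2}\lambda^\beta\log n,\ n^{-1/4-\eta/2}\lambda^{-1/4}\}$.*

**Proof of Lemma A.3:** Put $e_N:=k_N*e$. Then $E\widehat e_N^{(i)}=e_N$ and $\|e_N\|_{C^j}\lesssim N^{j-s}$ for $j\le2$. There are $O(\log^kn)$ tuples of length $k$. We order each tuple so that $N_1\ge\dots\ge N_k$.

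(a) Expand $\langle\psi,\bar A\rangle=\int\psi(\widehat g+e)\widehat a$ to order $\bar k$. The remainder is $O\{\lambda^{1/2}(\lambda N_0^{-s})^{\bar k+1}\}$. By (A-6), $(4\beta-2)s>p$, that is, $s/(2s+p)>1/(4\beta)$. So $\Lambda N_0^{-s}$ is polynomially small, and the remainder is $O(1/n)$ for large $\bar k$.

The terms of order zero and one are estimated without bias. In the others, replacing $e$ by $\sum_Ne_N$ costs $O(\Lambda^{3/2}n^{-s})$. By independence of the folds, the remaining bias consists of the omitted terms $\int\psi^{(k)}(\widehat g)\,v/k!$, with $v:=\widehat a\prod_ie_{N_i}$. We have

$$\|v\|_\infty\lesssim\prod_iN_i^{-s},\qquad\|v\|_{C^2}+\|\widehat g\|_{C^3}\|v\|_\infty\lesssim N_1^2\prod_iN_i^{-s}.$$

By Lemma B.1(i) and (iii), for every $\sigma$ allowed in Lemma A.2,

$$\Big|\int\psi^{(k)}(\widehat g)\,v\Big|\lesssim\lambda^k\|\Pi_\lambda R_{\widehat g}v\|_2\lesssim\lambda^k(N_1/\lambda)^\sigma\prod_iN_i^{-s}\,\log n\le\lambda^{k-\sigma}N^{\sigma-ks}\log n.$$

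The last step uses $N_1\ge N$ and $\sigma<s$.

Write $\lambda=n^l$ and $N=n^r$. Since (5) fails, $(l,r+2\eta)$ satisfies the hypothesis of Lemma A.2. The last bound is thus at most $\lambda^\beta\log n$ times $n$ raised to the power

$$-\tfrac12+2ks^*\eta-k(s-s^*)r.$$

As $r\ge1/(2s+p)-o(1)$, this exponent is below $-1/2-2\eta$ for small $\eta$. Summing over tuples proves (a).

(b) Since $N_0^{-2s}=N_0^p/n'$, we have $E\widehat e_N^{(i)}(x)^2\lesssim N^p/n'$. Also $\mathrm{Var}\int w\,\widehat e_N^{(i)}\lesssim\|w\|_2^2/n'$ for any $w$ supported in $\mathcal U$. Take $w$ to be a component of $\psi^{(k)}(\widehat g)\widehat a$, so that $\|w\|_2\lesssim\lambda^k$ by Lemma B.1(i). Write

$$\prod_i\widehat e_{N_i}-\prod_ie_{N_i}=\sum_j\Big(\prod_{i<j}e_{N_i}\Big)(\widehat e_{N_j}-e_{N_j})\Big(\prod_{i>j}\widehat e_{N_i}\Big).$$

Conditioning on the folds with $i>j$, the integral of the $j$th term against $w$ has second moment at most

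$$\frac{C\lambda^{2k}}{n'}\prod_{i<j}N_i^{-2s}\prod_{i>j}\frac{N_i^p}{n'}\le\frac{C\lambda^{2k}}{n'}\Big(\frac{N^p}{n'}\Big)^{k-1}.$$

Here we used $N_i^{-2s}\le N_0^p/n'\le N_{i+1}^p/n'$. The rule (5) and the triangle inequality give (b), the logarithms being absorbed by $n^{\eta/2}$.

(c) The first-order term has standard deviation $O(\lambda n^{-1/2}\log n)$. We have $\lambda\le\lambda^\beta$, and $\lambda\le n^{1/5-\eta}$ implies $\lambda\le n^{-\eta}(n/\lambda)^{1/4}$. Combine these with (b). *Q.E.D.*

**Proof of Theorem 2.4:** The variance of $\mathrm{IF}$ is bounded because $q$ is bounded in $H^1$ and $\rho_g\lesssim1$. Write $\widehat A^i=\bar A+B+W^i$, where $B$ is the common bias and the $W^i$ are independent and centered. For small $\eta$, Lemma A.3(a) gives

$$\|B\|_2\lesssim\Lambda^{-\beta'}+n^{-1/2-\eta}\Lambda^\beta=o(n^{-1/4}),\qquad\|B\|_{H^{-\beta}}\lesssim\Lambda^{-\beta-\beta'}+n^{-1/2-\eta}\log n=o(n^{-1/2}).\tag{A-7}$$

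Since $\dim\mathcal T_\lambda\lesssim\lambda$, part (c) gives

$$E\|\Pi_\lambda W^i\|_2^2\lesssim\lambda d_\lambda^2,\qquad\mathrm{sd}\langle\psi,W^i\rangle\lesssim\min\{n^{-1/2}\log^2n\,\|\psi\|_{H^\beta},\ n^{-1/4-\eta/2}\|\psi\|_2\}.\tag{A-8}$$

*The preliminary fit.* Put $\Gamma:=\bar A-\widetilde A$. For $0\le\gamma\le\beta$,

$$\|\Gamma\|_{H^\gamma}=O_P\big(\Lambda_1^{\gamma-\beta'}+\Lambda_1^{\gamma+\beta+1/2}n^{-1/2}\log n\big)=O_P(n^{-\eta}\Lambda_1^{\gamma-\beta}).$$

The space $H^\beta$ is an algebra of bounded functions. So, with probability tending to one, $\widetilde A_0\gtrsim1$ on $I$, and $\widetilde q$ and the coefficients of $\widetilde Q$ are bounded in $H^\beta$. Since $H^{1/6}\subset L_3$ and $(3\beta-\frac12)/(4\beta+1)>\frac12$, we have $\|\Gamma\|_3^3=o_P(n^{-1/2})$. Applying (A-2) at $\widetilde A$ gives

$$\Psi(\bar g,\widehat a)=\int\widetilde q\cdot\bar A\,dt-\int\widetilde Q(\Gamma,\Gamma)\,dt+o_P(n^{-1/2}).\tag{A-9}$$

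*The quadratic term.* Since $\widetilde Q(\widetilde A,\cdot)=0$, we have $\widetilde Q(\widehat A^2,\widehat A^3)=\widetilde Q(\Gamma+B+W^2,\Gamma+B+W^3)$. Condition also on $\widetilde A$.

The coefficients of $\widetilde Q(\Gamma,\cdot)$ are $O_P(n^{-\eta})$ in $H^\beta$. By (A-7) and (A-8), the integrals of the terms $(\Gamma,B)$, $(\Gamma,W^i)$, $(B,B)$ and $(B,W^i)$ are all $o_P(n^{-1/2})$.

For $\lambda\le\lambda'$, conditioning on $W^2$ gives

$$E\Big\{\int\widetilde Q(\Pi_\lambda W^2,\Pi_{\lambda'}W^3)\,dt\Big\}^2\lesssim\lambda d_\lambda^2d_{\lambda'}^2\le n^{-1-2\eta}.$$

The case $\lambda>\lambda'$ is symmetric, and there are $O(\log^2n)$ pairs. Thus

$$\int\widetilde Q(\widehat A^2,\widehat A^3)\,dt=\int\widetilde Q(\Gamma,\Gamma)\,dt+o_P(n^{-1/2}).\tag{A-10}$$

*The linear term.* Let $\widetilde q_\Lambda:=\sum_{\lambda\le\Lambda}\Pi_\lambda\widetilde q$. By (A-7) and Lemma A.3(b),

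$$\int\widetilde q\cdot(\widehat A^4-\bar A)\,dt=(\mathbb P-P)\big[\widetilde q_\Lambda'(\widehat g)\cdot\widehat a\;\widehat u\big]+o_P(n^{-1/2}).\tag{A-11}$$

*Removing the pilots.* The difference $u:=\bar g-g=(g-\widehat g)(f/\widehat f-1)$ has $C^{s-1}$ norm $O(N_0^{-1}n^{-1/2+\eta/2})=o(n^{-1/2})$. By (A-1) and Lemma B.1(ii) with $\gamma=1$, $\|R_{\bar g}\widehat a-R_g\widehat a\|_2=o(n^{-1/2})$. Together with (A-2), this gives

$$\Psi(\bar g,\widehat a)=\Psi(g,a)+\int q(g)\cdot(\widehat a-a)\,dx+o(n^{-1/2}).\tag{A-12}$$

It also gives $\|\bar A-A\|_2\lesssim n^{-1/2+\eta/2}$. Interpolation then yields $\|\widetilde q-q\|_{H^1}=O_P(n^{-\eta})$. Since $q$ is Hölder continuous, $\|\widetilde q(\widehat g)-q(g)\|_\infty=O_P(n^{-\eta})$ on $\mathcal U$. The first two terms of (6) therefore equal

$$(\mathbb P-P)[\tau\,q(g)\cdot V]-\int q(g)\cdot(\widehat a-a)\,dx+o_P(n^{-1/2}).\tag{A-13}$$

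Finally, let $q_M$ be the Fourier truncation of $q$ at frequency $M$. As $\rho_g$ and $\rho_{\widehat g}$ are bounded,

$$\|\widetilde q_\Lambda'(\widehat g)-q'(g)\|_{L_2(\mathcal U)}\lesssim\|\widetilde q_\Lambda-q\|_{H^1}+\|q-q_M\|_{H^1}+M^{3/2}\|\widehat g-g\|_\infty.$$

This is $o_P(1)$ if $M\to\infty$ slowly. By Chebyshev's inequality, the bracket in (A-11) may be replaced by $\alpha(X)\{D-g(X)\}/f(X)$.

Combining (A-9)–(A-13) gives $\widehat\Psi-\Psi=\mathbb P[\mathrm{IF}]+o_P(n^{-1/2})$. The main fold contains $n(1-o(1))$ observations, so $\mathbb P$ may be replaced by the full sample average. *Q.E.D.*

**Proof of Theorem 2.1:** Sufficiency is Theorem 2.4. If $s<s^*(p)$, Theorem 2.3 gives a lower bound polynomially larger than $n^{-1/2}$: use (i) for $p\le6$, (ii) for $6<p\le12$, and (iii) for $p>12$. If (C) holds and $p\le3$, then $\mathcal P_s$ contains the model with smoothness $\max(s,10)$ and a smaller radius. For that model, Theorem 2.2 gives a lower bound $r_n$ with $\sqrt n\,r_n\to\infty$. *Q.E.D.*

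**Proof of Corollary 3.1:** The upper bounds follow because the denominator is bounded away from zero. For the lower bounds, bilinearity gives

$$\theta(P)-\theta_*=\Psi_P(Y-\theta_*T,T)/\Psi_P(T,T).$$

The numerator vanishes at $P_*$, and the denominator is bounded. The proof of Theorem 2.2 compares $P_*$ with laws that share its distribution of $(X,Y,T)$ and at which the numerator has order $r_n$. The same laws separate $\theta$. *Q.E.D.*

## Appendix B Results for Level-Set Integrals

Throughout, $g$ is admissible, and the functions to which $R_g$ is applied are supported in $\mathcal U$.

**Lemma B.1** *Suppose that (R) holds or $p\ge3$, and that $g$ is bounded in $C^s$ for a noninteger $s>2$. Then:*

*(i) $\rho_g\lesssim1$;*

*(ii) $\|R_gv\|_{H^\gamma}\lesssim\|v\|_{C^{s-1}}$ for $0\le\gamma<s-1$, provided that $\gamma<(p-1)/2$ in case (C);*

*(iii) if $p\ge5$, then $\|\Pi_\lambda R_gv\|_2\lesssim\lambda^{-2}\log(2\lambda)\,\mathcal M$, where $\mathcal M:=\|v\|_{C^2}+\|g\|_{C^3}\|v\|_\infty$.*

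**Proof of Lemma B.1:** First let $v$ be supported where $|\nabla g|\gtrsim1$. Using $g$ as a local coordinate shows that $\|R_gv\|_\infty\lesssim\|v\|_\infty$ and $\|R_gv\|_{C^{s-1}}\lesssim\|v\|_{C^{s-1}}$. Also $|\partial_t^2R_gv|=|R_g\mathsf T^2v|\lesssim\mathcal M$. Compactly supported $C^{s-1}$ functions belong to $H^\gamma$, so this settles case (R).

In case (C), decompose $v$ near $x_g$ into pieces $v_r$, smoothly localized to the annuli $|x-x_g|\asymp r$ with $r$ dyadic. The rescaled functions $r^{-2}\{g(x_g+ry)-t_g\}$ are bounded in $C^s$ on $|y|\asymp1$, with gradients bounded below. Hence

$$R_gv_r(t)=r^{p-2}F_r\big((t-t_g)/r^2\big),\tag{B-1}$$

where the $F_r$ have uniformly bounded support and satisfy the three bounds just proved. Summing over $r$ gives (i). The $H^\gamma$ norm of (B-1) is $O(r^{p-1-2\gamma}\|v\|_{C^{s-1}})$, which gives (ii).

For (iii), $\|\Pi_\lambda R_gv_r\|_2\lesssim\mathcal M\min\{r^{p-1},\lambda^{-2}r^{p-5}\}$. Sum the first bound over $r\le\lambda^{-1/2}$ and the second over the remaining $r$. *Q.E.D.*

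From now on, (C) holds and $p\le3$. We need a division step. Let $w(x_g)=0$. On a small fixed ball around $x_*$, put

$$G(x):=\int_0^1\nabla^2g(x_g+\sigma(x-x_g))\,d\sigma,\qquad\xi(x):=G(x)^{-1}\int_0^1\nabla w(x_g+\sigma(x-x_g))\,d\sigma.$$

Since $\nabla g=G\,(x-x_g)$ and $G$ is symmetric, $\xi\cdot\nabla g=w$. Away from $x_*$, put $\xi:=w\nabla g/|\nabla g|^2$, and join the two fields with a fixed cutoff. If $g$ is bounded in $C^4$, the resulting field satisfies $\xi\cdot\nabla g=w$ and $\|\xi\|_{C^k}\lesssim\|w\|_{C^{k+1}}$ for $k\le2$. By (A-1), if $w$ is supported in $\mathcal U$, then $R_gw$ is absolutely continuous with derivative $O(\|w\|_{C^2}\rho_g)$.

**Lemma B.2** *Let $g$ be bounded in $C^5$. For a suitable choice of sign in $z:=\pm(t-t_g)$, define*

$$S:=\begin{cases}z^{-1/2}\,1\{z>0\},&p=1,\\ 1\{z>0\},&p=2,\text{ extremum},\\ \log(1/|z|),&p=2,\text{ saddle},\\ z^{1/2}\,1\{z>0\},&p=3.\end{cases}$$

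*There is a constant $\gamma$ with $|\gamma|\asymp1$, positive if $p\le2$, such that $A_0-\gamma S$ and $B_j:=A_j-\mu_j(x_g)A_0$ are bounded and absolutely continuous near $t_g$, with derivatives $O(A_0)$. Under $P_*$, $B_j(t_*)=b_j$. For $t\ne t_g$ near $t_g$,*

$$m_j=\mu_j(x_g)+\frac{B_j}{A_0},\qquad m_j'=-\frac{\gamma B_jS'}{A_0^2}+O(1).\tag{B-2}$$

*Moreover, $\|m_j'\|_{L_1(I)}+\|\alpha\|_1\lesssim1$. If $p=3$, then $|\alpha|\lesssim|g-t_g|^{-1/2}$.*

**Proof of Lemma B.2:** The Morse lemma gives a $C^3$ chart $y$ at $x_g$ in which $z$ equals $|y|^2$, $y_1y_2$ or $y_3^2-y_1^2-y_2^2$. Its usual proof (Milnor, 1963, Lemma 2.2) bounds the chart in terms of $\|g\|_{C^5}$ and the inverse Hessian. Define $v_0\in C^2$ by $v_0\,dx=c_0\chi(y)\,dy$. Here $\chi$ is a cutoff equal to one near zero, and $c_0\asymp1$ is chosen so that $v_0(x_g)=a_0(x_g)$.

For small $|z|$, $R_gv_0$ can be computed exactly.

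- At an extremum, it is a positive multiple of $z^{p/2-1}1\{z>0\}$.
- At a planar saddle, take $\chi=\chi_1(y_1)\chi_1(y_2)$ with $\chi_1$ even. Then $R_gv_0=c_0\int\chi_1(y)\chi_1(z/y)\,dy/|y|=2c_0\log(1/|z|)+\text{const}$.
- At a saddle in dimension three, take $\chi$ to be $\chi_1(y_3)$ times a cutoff in $(y_1,y_2)$ that equals one on a sufficiently larger disc. Then $R_gv_0=\pi c_0\int\chi_1(y)1\{y^2>z\}\,dy=\text{const}-2\pi c_0z^{1/2}1\{z>0\}$.

The division step, applied to $a_0-v_0$ and to $a_0\{\mu_j-\mu_j(x_g)\}$, gives the first assertion. For $p\ge2$, (B-1) shows that a ball of radius $r$ around $x_g$ contributes $O(r^{p-1})$ to $B_j$, uniformly in $t$. Hence $B_j(t_*)=b_j$. For $p=1$, take the limit from the side $z<0$. Differentiation gives (B-2).

Near $t_g$ we have $A_0\asymp1+S$. In the four cases, $|S'|/A_0^2$ is therefore bounded by a multiple of $|z|^{-1/2}$, $0$, $1/(|z|\log^2|z|)$ and $|z|^{-1/2}$, respectively. All of these are integrable. Away from $t_g$, $m_j'$ is bounded. By (4), this also gives the bound on $\alpha$ for $p=3$.

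Finally, $|\mu_j-m_j(g)|\lesssim|x-x_g|+1/A_0(g)$. We also have $R_g(|x-x_g|1_{\mathcal U})\lesssim1$, by (B-1) if $p\geq2$, and because level sets have boundedly many points if $p=1$. So (4) gives

$$\|\alpha\|_1\lesssim1+\int_I(|m_1'|+|m_2'|)(1+\rho_g/A_0)\,dt\lesssim1.$$

*Q.E.D.*

**Lemma B.3** *Under the conditions of Lemma B.2, let $g+u$ be admissible and bounded in $C^4$, and let $v$ be supported in the support of $\tau$. If $\varepsilon:=\|u\|_{C^3}+\|v\|_{C^3}$ is small, then*

$$\Psi(g+u,a+v)-\Psi(g,a)=L(u)+\int q(g)\cdot v\,dx+O(\varepsilon^2),$$

$$L(u):=\int\alpha u\,dx+[q]\cdot\int_{\{g=t_g\}\setminus\{x_g\}}\frac{a\,\{u-u(x_g)\}}{|\nabla g|}\,d\mathcal H^{p-1}.$$

*Here $[q]:=q(t_g+)-q(t_g-)$ is zero unless $p\le2$ and $x_g$ is an extremum. The functional $L$ is a signed measure with uniformly bounded total variation.*

**Proof of Lemma B.3:** Let $g_\theta:=g+\theta u$ have critical point $x_\theta$ and critical value $t_\theta$. Then $|\partial_\theta x_\theta|\lesssim\varepsilon$ and $\partial_\theta t_\theta=u(x_\theta)$. The division step gives fields $\xi_\theta$ with $\xi_\theta\cdot\nabla g_\theta=u-u(x_\theta)$. Their explicit form shows that $\|\xi_\theta\|_{C^2}\lesssim\varepsilon$ and $\|\partial_\theta\xi_\theta\|_{C^1}\lesssim\varepsilon^2$.

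Let $\varphi_\theta$ be the flow of $-\xi_\theta$, started at the identity on a neighborhood of the support of $\tau$. Then $g_\theta\circ\varphi_\theta-t_\theta$ does not depend on $\theta$. Hence

$$(g+u)\circ\varphi_1=g+c,\qquad c=u(x_g)+O(\varepsilon^2),\qquad\|\varphi_1-\mathrm{id}+\xi_0\|_{C^1}\lesssim\varepsilon^2.$$

A change of variables gives $R_{g+u}(a+v)(t+c)=R_ga^\sharp(t)$, where, uniformly on $\mathcal U$,

$$a^\sharp:=\{(a+v)\circ\varphi_1\}\det\nabla\varphi_1=a+v-\mathrm{div}(a\xi_0)+O(\varepsilon^2).$$

The divergence is taken for each component of $a$. Thus $|R_ga^\sharp-A|\lesssim\varepsilon A_0$ on $I$. Since $\Phi$ is smooth, is homogeneous of degree one in $A$, and $|A|\lesssim A_0$,

$$\Phi(t+c,R_ga^\sharp)=\Phi(t,A)+u(x_g)\,\partial_t\Phi(t,A)+q\cdot R_g\{v-\mathrm{div}(a\xi_0)\}+O(\varepsilon^2A_0).$$

Integrate over $t$. By (A-1), $R_g\mathrm{div}(a\xi_0)=F'$, where $F:=R_g[a\{u-u(x_g)\}]$ is absolutely continuous. By Lemma B.2, $q$ has an integrable derivative on each side of $t_g$. Integration by parts gives

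$$-\int q\cdot F'\,dt=\int\alpha\,\{u-u(x_g)\}\,dx+[q]\cdot F(t_g).$$

The derivatives of $q$ with respect to $m_1$ and $m_2$ are orthogonal to $A$. Therefore $q'\cdot A=\partial_t\Phi(t,A)$, that is, $\int\alpha\,dx=\int\partial_t\Phi\,dt$. The two terms proportional to $u(x_g)\int\alpha$ cancel.

By (B-2), $m_j$ is continuous at a planar saddle and when $p=3$, so $[q]=0$ in those cases. At an extremum, $x_g$ is isolated in its level set. Taking the limit from the side $z<0$ then identifies $F(t_g)$ with the surface integral in the statement, which is $O(\|u\|_\infty)$. Together with $\|\alpha\|_1\lesssim1$, this bounds the total variation of $L$. *Q.E.D.*
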